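\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\renewcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\res}[2]{#1^{\downarrow #2}}

\title{Anonymous and Neutral Deterministic Rules Cannot Guarantee Pure Candidacy Equilibria with Five Candidates and Many Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a candidacy game, each potential candidate has preferences over who is elected and decides whether to run. Lang, Maudet, Polukarov and Cohen-Hadria showed that many voting rules fail to guarantee a pure Nash equilibrium in this game, whereas Copeland with a fixed tie-breaking priority guarantees one for an odd number of voters. They asked which rules have this guarantee. We prove that it conflicts with equal treatment. With five candidates and $n$ voters, where $n\geq 97$ or $n$ is a multiple of $5$, no anonymous and neutral deterministic rule guarantees a pure equilibrium. No other axiom is used. Anonymity and neutrality are needed only at profiles without symmetries, where they can always be satisfied. The impossibility disappears with four candidates and odd $n$, or when any one of anonymity, neutrality and determinism is dropped. We also show, for five candidates, that a fixed priority does not rescue four broad classes of rules. These include all Condorcet-consistent rules satisfying positive involvement and, when even electorates are allowed, all anonymous, neutral and positively responsive rules.
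\end{abstract}

\section{Introduction}

A voting rule gives incentives to candidates as well as to voters. A candidate with no chance of winning may still decide who wins, by entering the race or by withdrawing from it. To predict the outcome of an election, one therefore needs a list of candidates that nobody wishes to join or to leave. We study the existence of such a list in the model of Dutta, Jackson and Le Breton~\cite{DJL01}, as used by Lang, Maudet, Polukarov and Cohen-Hadria~\cite{LMPC}:
\begin{enumerate}
\item the players are the potential candidates, and their actions are to run or to stay out;
\item each player has a strict ranking of the possible winners, with herself first;
\item the voters sincerely rank those who run.
\end{enumerate}

Dutta {\em et al.}~\cite{DJL01} proved that under any unanimous and non-dictatorial rule, the state in which everybody runs is sometimes not a Nash equilibrium. Some other state may still be one, and two prominent rules are known for which this is always so. One is sophisticated voting by successive elimination~\cite{DJL02}, and the other is Copeland with an odd number of voters~\cite{LMPC}. Lang {\em et al.}~\cite{LMPC} give games without equilibria for most scoring rules, single transferable vote, plurality with runoff, maximin, the uncovered set and the top cycle. Their journal article~\cite{LMPC25} also studies equilibria whose winner is the one obtained when everybody runs. Further work considers strategic voters~\cite{BC15}, dynamics~\cite{Pol15}, a cost of running~\cite{Obr15}, and candidates whose utilities are derived from the clone structure of the profile~\cite{Ber25}.

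Lang {\em et al.} ask which rules guarantee an equilibrium, and remark that the two positive examples look very different. These examples do share one feature. Both rely on an order of the candidates that is fixed before the vote, as an agenda in one case and as a tie-breaking priority in the other. For Copeland this order looks like a mere convenience. For many sizes of the electorate, ties can always be broken anonymously and neutrally~\cite{Mou83}, and for every size this can be done at all profiles without symmetries~\cite{Xia}. Call a deterministic rule {\em fair} if it is anonymous and neutral at those profiles. One might expect some fair version of Copeland, or at least some fair rule, to guarantee an equilibrium.

Our main result, Theorem~\ref{thm:main}, is that {\em with five candidates and $n$ voters, where $n\geq 97$ or $5$ divides $n$, no fair rule guarantees a pure Nash equilibrium}. We assume neither unanimity, nor monotonicity, nor majority rule on pairs, nor any relation between elections of different sizes. Thus some unequal treatment is necessary for the guarantee. The same proof shows that a neutral deterministic rule with the guarantee must single out a group of at most 96 voters, however large the electorate.

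To our knowledge, earlier results on the non-existence of Nash equilibria in this model concern particular rules or families of scoring rules. The axiomatic impossibilities in~\cite{DJL01,LMPC} concern stronger requirements, namely that everybody runs or that no coalition deviates. The results closest in form to ours are those of Holliday, Norman, Pacuit and Zahedian~\cite{HNPZ}. They show that anonymity, neutrality and weak forms of resoluteness conflict with binary expansion consistency, an axiom against spoilers. That axiom prescribes the winner after certain entries, whereas we only ask that some state be stable.

We then consider the usual practice of breaking ties by a fixed priority, and show that it does not save the rules singled out by the classical axioms. Under side conditions stated in Theorems~\ref{thm:may} and~\ref{thm:cond}, the guarantee for five candidates is excluded by reinforcement, by positive responsiveness, by independence of clones, and by Condorcet consistency with positive involvement. The proofs cover every scoring rule, as well as Schulze, ranked pairs, Split Cycle, Stable Voting and Kemeny. All proofs can be checked by hand.

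Section~\ref{sec:model} sets up the model. Section~\ref{sec:five} proves the main theorem, and Section~\ref{sec:axioms} treats the classical axioms. Section~\ref{sec:more} considers any number of candidates, and shows that anonymity, neutrality and determinism are each needed for the impossibility. Section~\ref{sec:concl} concludes.

\section{Model and preliminaries}\label{sec:model}

\subsection{Voting rules}

Let $X$ be a set of $m$ potential candidates. For a nonempty $Y\subseteq X$, a {\em $Y$-profile} is a list of $n$ votes, each a linear order on $Y$. We write votes as words, best candidate first, and often omit the braces of sets. The restriction of an $X$-profile $P$ to $Y$ is $\res{P}{Y}$. The {\em margin} of $x$ over $y$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. If it is positive, $x$ {\em beats} $y$, written $x\to y$. A {\em Condorcet winner} beats all other candidates.

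A {\em voting rule} $r$ selects one member of $Y$ for each $Y$-profile. It is deterministic unless we say otherwise. An {\em irresolute rule} $R$ selects a nonempty subset of $Y$, and $r$ {\em refines} $R$ if $r(P)\in R(P)$ for all $P$. The refinement by a {\em fixed priority} $\rhd$, which is a linear order on $X$, selects the first member of $R(P)$ in that order.

\paragraph{Equal treatment.}
An {\em isomorphism} from a $Y$-profile $P$ to a $Y'$-profile $P'$ is a bijection $\sigma:Y\to Y'$ such that renaming the candidates of $P$ by $\sigma$ gives $P'$, up to the order of the votes. A rule is {\em anonymous} if the order of the votes is irrelevant, and {\em neutral} if renaming the candidates by a permutation of $X$ renames the winner accordingly. Together, these conditions say that
\begin{equation}\label{eq:fair}
r(P')=\sigma(r(P))\quad\mbox{for every isomorphism $\sigma$ from $P$ to $P'$.}
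\end{equation}
The definitions for irresolute rules are the same.

A profile is {\em rigid} if its only automorphism is the identity. Condition~(\ref{eq:fair}) may be impossible to satisfy at other profiles, such as $(ab,ba)$. We exempt all such profiles.

\begin{definition}
A voting rule is {\em fair} if it satisfies (\ref{eq:fair}) for every rigid profile $P$.
\end{definition}

This is a weak version of Xia's notion of a most equitable rule~\cite{Xia}, for varying sets of candidates. As in his work, every anonymous and neutral irresolute rule has a fair refinement, for every $n$. Indeed, one can choose a cowinner at one profile of each isomorphism class of rigid profiles, and transport it along the unique isomorphisms.

\subsection{Candidacy games}

A rule $r$ and an $X$-profile $P$ induce the {\em choice function} $f(Y)=r(\res{P}{Y})$. We write $Y\mapsto x$ for $f(Y)=x$. A {\em candidacy game} consists of $r$, $P$ and, for each candidate, a linear order on $X$ in which she is first.

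A {\em state} is the set $Y$ of candidates who run. A move consists of one candidate $z$ joining, written $z+$, or leaving, written $z-$. It is {\em improving} if $z$ strictly prefers the new winner to the old one. Joining the empty state is always improving. A {\em (pure) Nash equilibrium}, or NE, is a state with no improving move. A rule {\em guarantees an NE} for given $m$ and $n$ if all its candidacy games of that size have one.

\subsection{Preliminary results}

\begin{lemma}\label{lem:rigid}
If $n$ has no prime factor $p\leq |Y|$, then every $Y$-profile with $n$ votes is rigid.
\end{lemma}
\begin{proof}
A nontrivial automorphism has a power of prime order $p\leq|Y|$. This power fixes no linear order on $Y$, so it partitions the linear orders into orbits of size $p$. Multiplicities are constant on each orbit, hence $p$ divides $n$. \qed
\end{proof}

So when $m=5$ and $n$ is coprime to 30, fair rules are anonymous and neutral at all profiles. The next lemma is a case of Levenshtein's construction of perfect deletion-correcting codes~\cite{Lev92}. A proof is included in Appendix~A.

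\begin{lemma}[Levenshtein]\label{lem:code}
For $|X|=5$, there is an $X$-profile $L$ with 24 votes such that, for every nonempty $Y\subsetneq X$, all linear orders on $Y$ occur equally often in $\res{L}{Y}$.
\end{lemma}

\section{The frontier for fair rules: five candidates}\label{sec:five}

With four candidates and odd $n$, every rule that elects Condorcet winners guarantees an NE~\cite{LMPC}. In particular, so does any fair refinement of Copeland. We now show that nothing similar is possible with five candidates.

Let $X=\mathbb{Z}_5$. We will use profiles whose restrictions to $Y$ and to $Y+1$ are isomorphic for every proper subset $Y$. A fair rule then has few decisions left to make. We cannot predict these decisions, but we will be able to control one of them, and this suffices.

\subsection{Rotating choice functions}

Call a choice function $f$ on $\mathbb{Z}_5$ {\em rotating} if $f(01)=f(02)=0$ and $f(Y+1)=f(Y)+1$ for every nonempty $Y\subsetneq X$. There is no condition on $f(X)$. Every nonempty proper subset is a translate of $0$, $01$, $02$, $012$, $013$ or $0123$. Hence $f$ is determined by $f(X)$ and the three values
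\[
t=f(012),\qquad h=f(013),\qquad g=f(0123).
\]

\begin{lemma}\label{lem:rot}
Let $f$ be rotating. Suppose that $t\in\{0,2\}$ and $h=0$, or that $t=1$ and $h=3$. Then, whatever $g$ and $f(X)$ are, there are candidates' preferences for which no state is an NE.
\end{lemma}

\begin{proof}
We choose a linear order $\succ$ on $\mathbb{Z}_5$ with $0$ first, and let candidate $z$ prefer $z+d$ to $z+e$ exactly when $d\succ e$. A move of $z$ that changes the winner from $x$ to $y$ is then improving if and only if $y-z\succ x-z$. Improving moves between nonempty proper subsets are preserved by translation. It is therefore enough to treat the six representatives and $X$.

In the three smallest states, some candidate wins by joining.
\begin{itemize}
\item In state $0$, this is candidate $4$.
\item In state $01$, it is $4$ if $t=0$, it is $2$ if $t=2$, and it is $3$ if $h=3$.
\item In state $02$, it is $4$ if $h=0$ (since $024=013+4$), and it is $1$ if $t=1$.
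\end{itemize}
The following table gives the order $\succ$, and a move with its resulting winner for each of the other three representatives. Either the mover becomes the winner, or the move is improving by a comparison in the last column.
\[
\begin{array}{|ccc|c|c|c|c|l|}
\hline
t&h&g&\succ&\mbox{from }012&\mbox{from }013&\mbox{from }0123&\mbox{comparisons used}\\
\hline
0,2&0&0&01243&4{+}\mapsto4&1{-}\mapsto3&1{-}\mapsto2&2\succ4,\ 1\succ4\\
0,2&0&1&03214&3{+}\mapsto1&4{+}\mapsto4&2{-}\mapsto0&3\succ2,\ 3\succ4\\
0&0&2&01342&3{+}\mapsto2&2{+}\mapsto2&0{-}\mapsto1&4\succ2,\ 1\succ2\\
2&0&2&01342&0{-}\mapsto1&2{+}\mapsto2&0{-}\mapsto3&1\succ2,\ 3\succ2\\
0,2&0&3&01243&3{+}\mapsto3&1{-}\mapsto3&1{-}\mapsto2&2\succ4,\ 1\succ2\\
\hline
1&3&0,1&01234&2{-}\mapsto0&0{-}\mapsto1&2{-}\mapsto3&1\succ3\succ4\\
1&3&2&01234&2{-}\mapsto0&0{-}\mapsto1&3{-}\mapsto1&1\succ3\succ4\\
1&3&3&01342&2{-}\mapsto0&0{-}\mapsto1&1{-}\mapsto0&1\succ3\succ4\succ2\\
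\hline
\end{array}
\]
The new winners are computed from $f(12)=f(13)=1$, $f(03)=3$, $f(123)=t+1$, $f(023)=h+2$, $f(0134)=g+3$ and $f(0124)=g+4$.

It remains to treat $X$. Let $e$ be the last element of $\succ$, and note that $e\neq g+1$ in every row. Candidate $z=f(X)-e$ ranks the winner $f(X)$ last. If she leaves, the state becomes $0123+(z+1)$. Its winner is $z+g+1$, whom she prefers. \qed
\end{proof}

\begin{example}
Take the five votes $01234$, $12340$, $23401$, $34012$, $40123$. Borda induces a rotating choice function with $t=h=g=0$. So the ordinary Condorcet cycle on five candidates already yields a Borda game without an NE, however the tie at $X$ is broken.
\end{example}

\subsection{The impossibility theorem}

\begin{theorem}\label{thm:main}
Let $n=5b+24a$ with integers $b\geq1$ and $a\geq0$. Every fair voting rule has a candidacy game with five candidates, $n$ voters and no NE. In particular, this holds for every multiple of $5$ and for every $n\geq97$.
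\end{theorem}

\begin{proof}
For the last claim, choose $a\in\{0,\dots,4\}$ with $24a\equiv n \pmod 5$. If $n\geq 97$, then $n-24a$ is a positive multiple of $5$.

Consider the following three profiles. Each consists of the five translates of one vote. Next to each vote we show its restrictions to $012$ and to $013$.
\[
\begin{array}{|c|cc|}
\hline
B_0&012&013\\ \hline
02134&021&013\\
13240&120&130\\
24301&201&301\\
30412&012&301\\
41023&102&103\\ \hline
\end{array}
\qquad
\begin{array}{|c|cc|}
\hline
B_1&012&013\\ \hline
01324&012&013\\
12430&120&130\\
23041&201&301\\
34102&102&310\\
40213&021&013\\ \hline
\end{array}
\qquad
\begin{array}{|c|cc|}
\hline
B_3&012&013\\ \hline
02341&021&031\\
13402&102&130\\
24013&201&013\\
30124&012&301\\
41230&120&130\\ \hline
\end{array}
\]
For $j\in\{0,1,3\}$, let $P_j$ consist of $b$ copies of $B_j$ and $a$ copies of the profile $L$ of Lemma~\ref{lem:code}. On a proper subset of $X$, the copies of $L$ add the same number to the multiplicity of every linear order. Therefore the isomorphisms between proper restrictions of the $P_j$ are exactly those between the corresponding restrictions of the $B_j$. This gives four facts.

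\begin{enumerate}
\item[(i)] For every nonempty $Y\subsetneq X$, the profile $\res{P_j}{Y}$ is rigid, by Lemma~\ref{lem:rigid} applied to the five votes of $B_j$. Moreover, $x\mapsto x+1$ is an isomorphism from $\res{P_j}{Y}$ to $\res{P_j}{(Y+1)}$.
\item[(ii)] The profile $\res{P_j}{012}$ is the same for the three values of $j$, up to the order of the votes. Indeed, $\res{B_j}{012}$ consists of the five orders other than $210$.
\item[(iii)] The map that fixes $0$ and sends $1$ to $2$ is an isomorphism from $\res{P_j}{01}$ to $\res{P_j}{02}$. Indeed, in each of these pairs three votes of $B_j$ put $0$ first.
\item[(iv)] The cycle $\gamma=(0\ 1\ 3)$ is an isomorphism from $\res{P_j}{013}$ to $\res{P_{\gamma(j)}}{013}$. Indeed, $\res{B_j}{013}$ consists of $013$, $130$, $301$ and the two orders with $j$ in the middle.
\end{enumerate}

Let $r$ be fair, and let $f_j$ be the choice function it induces on $P_j$. By (i)--(iii), candidate $0$ either wins both $01$ and $02$ in all three profiles, or loses both in all three. In the second case, reverse every vote of the three profiles. This preserves rigidity and all the isomorphisms in (i)--(iv). On two candidates, reversal amounts to exchanging their names, so by fairness $0$ now wins both pairs. We may thus assume that $f_j(01)=f_j(02)=0$ for all $j$.

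By (i), each $f_j$ is rotating. By (ii), the value $t=f_j(012)$ does not depend on $j$. By (iv),
\[
f_{\gamma(j)}(013)=\gamma(f_j(013)),
\]
so $h=f_j(013)$ takes each of the values $0$, $1$ and $3$ as $j$ varies. Choose $j$ such that $h=0$ if $t\in\{0,2\}$, and such that $h=3$ if $t=1$. Lemma~\ref{lem:rot} now provides candidates' preferences for which the game on $P_j$ has no NE. \qed
\end{proof}

The proof uses fairness only for elections with at most four running candidates. It applies, for instance, to $n=29$ and $n=101$, where fully anonymous and neutral rules exist. For such $n$, no five-candidate profile is invariant under translation. The role of $L$ is to make the profile look invariant as soon as one candidate is absent.

\subsection{Privileged voters}

Call two voters {\em interchangeable} under $r$ if exchanging their votes never changes the winner. This is an equivalence relation, and permuting votes within its classes does not affect $r$. For example, voters of equal weight in a weighted rule are interchangeable.

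\begin{corollary}\label{cor:class}
If a neutral voting rule guarantees an NE for five candidates and $n$ voters, then some class of interchangeable voters has at most 96 members.
\end{corollary}
\begin{proof}
Otherwise, the size of each class $C$ can be written as $5b_C+24a_C$ with $b_C\geq1$. Define $P_j$ by giving class $C$ exactly $b_C$ copies of $B_j$ and $a_C$ copies of $L$. The isomorphisms in (i)--(iv) then only require reordering votes within classes, so $r$ respects them. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed
\end{proof}

\section{Fixed priorities and the classical axioms}\label{sec:axioms}

A fixed priority lets a rule escape Theorem~\ref{thm:main}. In this section we show that this does not help four broad classes of irresolute rules. Rules are now defined for every number of voters.

\subsection{Scoring rules and positively responsive rules}

An irresolute rule $R$ is {\em faithful} if, when there is one voter, it selects only her first choice. It satisfies {\em reinforcement} if, whenever two disjoint electorates have common cowinners, these are exactly the cowinners of their union~\cite{You75}. Following May~\cite{May52}, $R$ is {\em positively responsive} if moving a cowinner up in one vote, with no other change, makes her the only winner.

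\begin{theorem}\label{thm:may}
Let $R$ be anonymous and neutral. A rule $r$ has a five-candidate game without an NE in each of the following cases:
\begin{enumerate}
\item $R$ is faithful and satisfies reinforcement, and $r$ is any refinement of $R$;
\item $R$ is positively responsive, and $r$ is its refinement by a fixed priority.
\end{enumerate}
The games have 960 and 480 voters, respectively.
\end{theorem}

\begin{proof}
For a vote $v$, let $\varphi_{xy}(v)$ be $1$ if $x$ is immediately above $y$, let it be $-1$ if $y$ is immediately above $x$, and let it be $0$ otherwise. Given a digraph $G$ with arc weights $w_{xy}$, let $P(K,G)$ be the profile in which $v$ has multiplicity
\[
K+\sum_{(x,y)\in G}w_{xy}\,\varphi_{xy}(v).
\]
For $X=\mathbb{Z}_5$ it has $120K$ votes. If $|Y|=k\geq 2$, then
\begin{equation}\label{eq:res}
\res{P(K,G)}{Y}=P\Bigl(\frac{5!}{k!}K,\ \frac{4!}{(k-1)!}\,G[Y]\Bigr),
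\end{equation}
where $G[Y]$ is the induced subgraph and the factor multiplies its weights. To see this, suppose first that $x,y\in Y$. An order on $Y$ in which they are adjacent has $4!/(k-1)!$ extensions in which they stay adjacent, and any other order has none. If $x$ or $y$ is outside $Y$, then exchanging them when they are adjacent preserves the restriction and changes the sign of $\varphi_{xy}$, so this term cancels.

\smallskip\noindent{\em Part 1.}
By Young's theorem~\cite{You75}, an anonymous and neutral rule satisfying reinforcement on $k$ candidates is a composite scoring rule. That is, there is a finite sequence of real vectors $(s_1,\dots,s_k)$, each awarding $s_i$ points for position $i$, and the rule maximizes the resulting total scores lexicographically. By faithfulness, some vector in the sequence has $s_1\neq s_k$, and the first such vector has $s_1>s_k$.

Let $G$ have the arcs $(i,i+1)$ with weight $2$ and $(i,i+2)$ with weight $1$, and take $P=P(8,G)$. Multiplicities are nonnegative, since a vote has four adjacent pairs. On $k$ candidates, the term $\varphi_{xy}$ contributes
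\[
(k-2)!\sum_{i<k}(s_i-s_{i+1})=(k-2)!\,(s_1-s_k)
\]
to the score of $x$, the opposite amount to that of $y$, and nothing to the others. By~(\ref{eq:res}), vectors with $s_1=s_k$ leave all of $Y$ tied. The first other vector ranks $Y$ by outgoing minus incoming weight in $G[Y]$. On $01$, $02$, $012$, $013$ and $0123$, these differences are
\[
(2,-2),\quad(1,-1),\quad(3,0,-3),\quad(1,-1,0),\quad(2,1,-1,-2).
\]
So the choice function is rotating with $t=h=g=0$, and Lemma~\ref{lem:rot} applies.

\smallskip\noindent{\em Part 2.}
Name the candidates so that $2\rhd4\rhd1\rhd3\rhd0$. Let $G$ have only the arcs $(i,i+1)$, with weight $1$, and take $P=P(4,G)$. For $|Y|=k\in\{2,3,4\}$, put $c=24/(k-1)!$. Let $H$ be the empty digraph on $Y$, or a directed cycle through all of $Y$. Then $P(480/k!,cH)$ has nonnegative multiplicities and a transitive automorphism group, so $R$ selects all of $Y$ at this profile.

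Adding an arc $(0,y)$ to $H$, or deleting an arc $(y,0)$, amounts to moving $0$ up one place in some votes. Either operation therefore makes $0$ the only winner. For $Y=01$ and $Y=013$, the digraph $G[Y]$ arises by adding $(0,1)$ to the empty digraph. For $Y=012$ and $Y=0123$, it arises by deleting the arc into $0$ from a cycle. By~(\ref{eq:res}), $0$ wins these four states, and likewise $i$ wins their translates by $i$.

In the remaining pairs and in $X$, all running candidates tie by symmetry. The priority gives $03\mapsto3$, $13\mapsto1$, $14\mapsto4$, $24\mapsto2$, $02\mapsto2$ and $X\mapsto2$.

Let each candidate $i\neq1$ rank $i-1$ last, let $4$ prefer $2$ to $0$, and let $1$ prefer $3$ to $0$ and $0$ to $2$. Every nonempty state has an improving move.
\begin{itemize}
\item In $\{i\}$, $\{i,i+1\}$, $\{i,i+2\}$ and $\{i,i+1,i+2\}$, candidate $i-1$ joins and wins.
\item In $\{i,i+1,i+3\}$ with $i\neq2$, candidate $i+1$ leaves, and $i+3$ wins instead of $i$.
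\item In $023$, candidate $1$ joins, and $0$ wins instead of $2$.
\item In $\{i,\dots,i+3\}$ with $i\neq0$, candidate $i+1$ leaves, and $i+2$ wins instead of $i$.
\item In $0123$, candidate $4$ joins, and $2$ wins instead of $0$.
\item In $X$, candidate $3$ leaves, and $4$ wins instead of $2$. \qed
\end{itemize}
\end{proof}

The computation in Part 1 applies to every family of scoring vectors with $s_1>s_k$, faithful or not. So a single game is a counterexample for all scoring rules. Part 2 uses pairwise ties, and we make no claim there about rules restricted to odd electorates.

\subsection{Condorcet-consistent and clone-independent rules}

An irresolute rule is {\em Condorcet-consistent} if it selects only the Condorcet winner whenever there is one, and {\em majority-extending} if it does so on two candidates. It satisfies {\em positive involvement} if a cowinner remains one when a vote ranking her first is added. It is {\em Pareto-efficient} if it never selects a candidate to whom some other candidate is unanimously preferred.

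A {\em clone set} is a proper subset of the running candidates, with at least two members, that is consecutive in every vote. A rule is {\em independent of clones}~\cite{Tid87} if deleting one member of a clone set changes neither the cowinners outside the set nor whether the set contains a cowinner.

Say that an arc $y\to x$ {\em eliminates} $x$ if its margin exceeds the margin of every arc into $y$. The candidates who are not eliminated form the {\em defensible set}. Every Condorcet-consistent rule with positive involvement selects a subset of it (P\'erez~\cite{Per95}; see also \cite[Lemma~2]{Hol24}). So do maximin, Split Cycle, Schulze, ranked pairs and Stable Voting~\cite{Hol24}.

\begin{theorem}\label{thm:cond}
A rule $r$ has a game with five candidates, an odd number of voters and no NE in each of the following cases:
\begin{enumerate}
\item $r$ always selects from the defensible set, in particular if it refines a Condorcet-consistent rule satisfying positive involvement;
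\item $r$ is the refinement by a fixed priority of a rule $R$ that is anonymous, neutral, Pareto-efficient, majority-extending and independent of clones.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the choice function of the counterexample of Lang {\em et al.}~\cite{LMPC} for the uncovered set, and show that either hypothesis forces it.

Split the candidates into blocks $\{e,b\}$, $\{c,a\}$ and $\{d\}$. Each block beats the next one cyclically, and within blocks $e\to b$ and $c\to a$. A nonempty state that misses a block has a Condorcet winner, and we let $F$ select her. On the other nine states, $F$ is given by the first two columns below.
\[
\begin{array}{|l|c|l|}
\hline
\mbox{states}&\ F\ &\mbox{eliminating arcs (those inside the state)}\\ \hline
abd,\ ade,\ abde&a&a\to d,\ d\to b,\ d\to e\\
bcd,\ abcd&b&b\to c,\ c\to d,\ c\to a\\
cde,\ acde,\ bcde,\ abcde&d&d\to e,\ e\to c,\ e\to b,\ c\to a\\ \hline
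\end{array}
\]
Let $c$ have $d\succ a\succ b$, let $d$ have $b\succ a\succ e$, and let $e$ rank $d$ last. Then no state $Y$ is an NE, as we check according to its winner.
\begin{itemize}
\item {\em Winner $a$.} In $a$ and $ad$, $c$ joins and wins. In $ade$ and $abde$, $c$ joins and $d$ wins. In $abd$, $d$ leaves and $b$ wins.
\item {\em Winner $b$.} If $d\notin Y$, then $e$ joins and wins. Otherwise $c$ leaves, and $d$ or $a$ wins.
\item {\em Winner $c$.} Here $Y\subseteq acd$, and $b$ joins and wins.
\item {\em Winner $d$.} If $c\notin Y$, then $a$ joins and wins. Otherwise $e$ leaves, and $b$ or $c$ wins.
\item {\em Winner $e$.} Here $d\notin Y$. She joins, and $d$ or $a$ wins.
\end{itemize}

\noindent{\em Part 1.}
By Debord's theorem~\cite{Deb87}, any assignment of odd margins to the arcs of a tournament is realized by a profile, which necessarily has an odd number of voters. Take the following margins, where $xy$ stands for the arc $x\to y$.
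\[
\begin{array}{|c|cccccccccc|}
\hline
\mbox{arc}&ea&ba&ad&db&bc&cd&de&ec&eb&ca\\ \hline
\mbox{margin}&1&3&5&7&9&11&13&15&17&19\\ \hline
\end{array}
\]
A Condorcet winner eliminates everybody else. In the states of the first row of the table for $F$, the largest margins against $a$ and $d$ are at most $3$ and $5$. In the second row, those against $b$ and $c$ are $7$ and $9$. In the third, those against $d$, $e$ and $c$ are $11$, $13$ and $15$. Hence the listed arcs eliminate every candidate except $F(Y)$, and $r$ induces $F$.

\smallskip\noindent{\em Part 2.}
Take the three votes $ebcad$, $cadeb$ and $debca$, with the candidates named so that $a\rhd b\rhd d\rhd c\rhd e$. In a state $Y$, call the unanimously best running member of a block its leader. By Pareto efficiency, only leaders are cowinners. If $Y$ meets at least two blocks, independence of clones then shows that deleting the non-leaders leaves the cowinners unchanged. With two leaders, the majority winner is selected. With three, all are selected, by anonymity and neutrality. Applying the priority gives $F$. \qed
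\end{proof}

Part 1 uses no symmetry assumption, and only the order of the ten margins matters. If the margins are replaced by $1,3,9,\dots,3^9$, each exceeds the sum of the smaller ones. The Kemeny ranking, which maximizes the total margin of the arcs it agrees with, then coincides in every state with the ranked pairs ranking. So Kemeny's rule does not guarantee an NE either.

\section{More candidates}\label{sec:more}

\subsection{Positive results: a priority, a chair or a lottery}

Give each candidate the pair consisting of her number of pairwise victories and her largest winning margin, taken to be $0$ if she has no victory. Let $R^*$ select the candidates whose pair is lexicographically greatest. This is an anonymous and neutral version of Copeland. The next proof adapts the argument of~\cite{LMPC} for Copeland.

\begin{proposition}\label{prop:pos}
For all $m$ and $n$, the refinement of $R^*$ by a fixed priority is anonymous and guarantees an NE. The refinement by the first voter's ranking is neutral and guarantees an NE.
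\end{proposition}
\begin{proof}
The symmetry claims are immediate. In a given game, both rules break ties by a single order on $X$. Let $w$ be the winner in $X$, and let $D$ consist of $w$ and the candidates she beats. Passing from $X$ to a state containing $D$ leaves the pair of $w$ unchanged and increases no other pair, so $w$ wins all such states. She also wins every subset of $D$ containing her, as its Condorcet winner. Hence $D$ is an NE. \qed
\end{proof}

The rule $R^*$ has a single winner whenever there is no pairwise tie and the winning margins are distinct. So the unequal treatment required by Theorem~\ref{thm:main} can be confined to profiles with a pairwise tie or two equal winning margins.

Finally, consider randomized rules. Candidates now maximize expected utility, and each has the highest utility for her own victory.

\begin{proposition}\label{prop:rand}
Elect the Condorcet winner if there is one, and otherwise the first choice of a uniformly random voter. This anonymous and neutral randomized rule guarantees a pure NE for all $m$ and $n$.
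\end{proposition}
\begin{proof}
Suppose that $X$ is not an NE, and let $z$ gain by leaving. Then $X$ has no Condorcet winner. If $X\setminus\{z\}$ had none either, the move would only transfer the winning probability of $z$ to others, which is no gain. So $X\setminus\{z\}$ has a Condorcet winner $w$. In this state $z$ does not wish to return, $w$ does not wish to leave, and no other withdrawal changes the outcome. \qed
\end{proof}

Not every lottery will do. Apply Copeland with uniformly random tie-breaking to $B_0$, and let candidate $z$ have utilities $10,9,4,1,0$ for $z,z+1,\dots,z+4$. The following moves and their translates show that there is no pure NE.
\[
\begin{array}{|l|ccccccc|}
\hline
\mbox{state}&0&01&02&012&013&0123&X\\ \hline
\mbox{move}&4+&4+&3+&4+&0-&3-&0-\\
\mbox{mover's utility before}&9&9&4&9&20/3&5/2&24/5\\
\mbox{mover's utility after}&10&10&14/3&19/2&9&4&13/2\\ \hline
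\end{array}
\]

\subsection{Negative results for larger elections}

A rule is {\em insensitive to bottom-ranked candidates} (IBC) if appending a new candidate to the end of every vote never changes the winner. For such a rule, a game without an NE can be extended to one with the same voters and one more candidate \cite[Lemma~1]{LMPC}. Induction gives the following.

\begin{corollary}
For rules satisfying IBC, Theorems~\ref{thm:main}, \ref{thm:may} and~\ref{thm:cond} and Corollary~\ref{cor:class} hold with any number $m\geq5$ of candidates in place of five.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The table shows whether a class contains a rule that guarantees an NE for five candidates and every number of voters. In the last four rows, ties are broken by a fixed priority. An asterisk refers to the side conditions of the theorem cited.

\begin{center}
\begin{tabular}{l|c|l}
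class of rules&guarantee possible&\\ \hline
anonymous and deterministic&yes&Proposition~\ref{prop:pos}\\
neutral and deterministic&yes&Proposition~\ref{prop:pos}\\
anonymous, neutral and randomized&yes&Proposition~\ref{prop:rand}\\
fair and deterministic&no&Theorem~\ref{thm:main}\\ \hline
reinforcement$^*$&no&Theorem~\ref{thm:may}\\
positive responsiveness$^*$&no&Theorem~\ref{thm:may}\\
Condorcet consistency and positive involvement&no&Theorem~\ref{thm:cond}\\
independence of clones$^*$&no&Theorem~\ref{thm:cond}\\ \hline
\end{tabular}
\end{center}

These results give necessary conditions for the guarantee, and a full characterization remains open. So do the electorates not covered by Theorem~\ref{thm:main}, all of which have at most 96 voters. For instance, we do not know whether some anonymous and neutral rule guarantees an NE for five candidates and seven voters. Another question is whether Theorem~\ref{thm:main} holds for each fixed $m>5$ without IBC.

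\section*{Appendix A}

\noindent{\bf Proof of Lemma~\ref{lem:code}.}
Identify $X$ with the integers $0,\dots,4$. A {\em descent} of a word $v$ is a position $j$ with $v_j>v_{j+1}$, and an {\em ascent} is one with $v_j<v_{j+1}$. Let $\mathrm{maj}(v)$ be the sum of the descents, and let $L$ consist of the votes with $\mathrm{maj}(v)\equiv0\pmod5$.

We claim that the five extensions of any order $u$ on four candidates have distinct values of $\mathrm{maj}$ modulo $5$. Then exactly one of them lies in $L$. It follows that $L$ has 24 votes and is uniform on every set of four candidates, hence on every smaller set.

Adding $1$ modulo $5$ to all entries of a vote turns its largest entry into the smallest and preserves all other comparisons. If that entry is at position $j$, then $\mathrm{maj}$ changes by $-1$ when $j\leq4$ and by $4$ when $j=5$. These changes agree modulo $5$, so we may assume that the candidate missing from $u$ is $4$.

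Let $u$ have $d$ descents, of which $d_j$ lie at positions greater than $j$. Insert $4$ after the first $j$ letters.
\begin{itemize}
\item If $j=4$, then $\mathrm{maj}$ is unchanged.
\item If $j$ is a descent, then $\mathrm{maj}$ increases by $1+d_j$. These increases are $1,\dots,d$.
\item If $j=0$ or $j$ is an ascent, then $\mathrm{maj}$ increases by $j+1+d_j$. This equals $d+1$ plus the number of ascents at positions at most $j$, so these increases are $d+1,\dots,4$.
\end{itemize}
The five increases are thus $0,1,2,3,4$, which proves the claim. \qed

\end{document}
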